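\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{How many update rules does the Schatten family need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schattor is a continuum of matrix optimizers, one for each Schatten exponent $p\in[2,\infty]$, running from SGD to Muon. We ask what is lost if the continuum is replaced by $N$ update rules that may be blended with arbitrary coefficients. For $m\times n$ matrices with $m\le n$, the best $N$ rules lose a factor $m^{1/(4N^2)}$ in descent slope, up to absolute constants. Thus $\Theta(\sqrt{\log m})$ rules are necessary and sufficient to match the whole family. For any fixed finite set of Schatten oracles we find the exact exponent of the loss, and we show that almost $\log m$ such oracles are needed. We then convert these losses into complexity bounds. In particular, every intermediate Schatten method is polynomially faster, on its own problem class, than every method that blends or switches between SGD and Muon updates.
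\end{abstract}

\section{Introduction}

Many optimizers for neural networks are steepest descent methods for some norm \cite{BN}. The Frobenius norm gives SGD, and the spectral norm gives Muon \cite{Muon}. Ma, Zhang and He \cite{MZH} connect the two by the Schattor family for the problem
\[
\min_{X\in\R^{m\times n}}f(X),\qquad m\le n.
\]
Let $p\in[2,\infty]$ and $1/p+1/q=1$. Given a momentum matrix with compact singular value decomposition (SVD) $M=U\diag(s)W^T$, both of their oracles step along a negative multiple of
\begin{equation}\label{eq:Phi}
\Phi_p(M):=U\diag(s_i^{\,q-1})W^T .
\end{equation}
When $\nabla f$ is Lipschitz from $S_p$ to $S_q$, the resulting methods make $\|\nabla f\|_{S_q}$ small at a dimension-free rate.

Each guarantee in this continuum is obtained with its own update rule. It is natural to ask whether that is necessary. One could instead mix the SGD and Muon updates \cite{Krav}, switch between them \cite{Shen}, or implement a few other rules and tune their coefficients. \emph{How many rules does it take to recover the guarantees of the entire family?} We make the question precise with three notions.

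\begin{enumerate}[leftmargin=.8cm]
\item[(i)] \textbf{Dictionaries.} A dictionary is a list of $N$ maps that turn a momentum matrix into a direction. It is fixed before $p$ is revealed. The maps need not be spectral, continuous or cheap.
\item[(ii)] \textbf{Distortion.} The Schattor direction has slope $\|M\|_{S_q}$ per unit of $S_p$-length. The distortion $D_p$ is the largest factor by which the best linear combination of the $N$ directions can fall short of this slope.
\item[(iii)] \textbf{Dictionary methods.} These apply the rules to any linear combinations of past gradients and move anywhere in the span of the outputs. They are told $p$ and all problem constants.
\end{enumerate}

The closest earlier result compares the two endpoints. Tao, Yu, Zou and Zhang \cite{TYZZ} show that momentum SGD with constant hyperparameters is at least order $m$ times slower than Muon when $p=\infty$. We know of no earlier lower bound for methods that have both updates at their disposal, or for arbitrary dictionaries. Appendix~\ref{app} discusses further literature.

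\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=.6cm]
\item For all $N$ and $m$, the best dictionary of $N$ rules satisfies (Theorem~\ref{thm:width})
\[
\tfrac18\,m^{1/(4N^2)}\le\inf_{|\cR|=N}\ \sup_{p\in[2,\infty]}D_p(\cR)\le2\,m^{1/(4N^2)}.
\]
Bounded distortion therefore takes $\Theta(\sqrt{\log m})$ rules. Up to a constant, the best single rule is the Schatten-$4$ oracle.
\item For a fixed finite set of Schatten oracles, we determine the exponent of $m$ in $D_p$ for every $p$ (Theorem~\ref{thm:fixed}). SGD and Muon together give $m^{(p-2)/p^2}$, and the best $N$ exponents give $m^{1/(8N-4)}$ uniformly in $p$. Bounded distortion takes $(\log m)^{1-o(1)}$ exponents (Theorem~\ref{thm:many}), almost the square of the optimal number of rules.
\item Distortion controls complexity. A dictionary achieves Schattor's stochastic bound multiplied by $D_p$ (Theorem~\ref{thm:upper}), also for multi-block problems (Theorem~\ref{thm:multi}). Without noise, the optimal complexity of deterministic gradient-only dictionary methods is $\Theta(D_p^2)$ times Schattor's (Theorem~\ref{thm:det}). For equivariant rules on wide matrices, a factor $\Omega(D_p)$ remains at every noise level, even with randomization, line search and full knowledge of $f$ (Theorem~\ref{thm:all}).
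\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:not} gives the definitions. Section~\ref{sec:dist} computes distortions, Section~\ref{sec:single} derives complexity bounds, and Section~\ref{sec:multi} treats several blocks. All proofs are in Section~\ref{sec:pf}.

\section{Notation and preliminaries}\label{sec:not}

We assume $2\le m\le n$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_{S_p}$ for the Schatten norm, and $\|\cdot\|$ for the Euclidean norm of a vector. The conjugates of $p$ and $p_i$ are always $q$ and $q_i$, and $[k]:=\{1,\dots,k\}$. By H\"older's inequality, for $M\ne0$ the function
\begin{equation}\label{eq:phi}
\varphi(t):=\log\|M\|_{S_{1/t}},\qquad t\in[\tfrac12,1],
\end{equation}
is convex, nondecreasing and $(\log m)$-Lipschitz.

A \emph{rule} is a Borel map $\Psi:\R^{m\times n}\to\R^{m\times n}$ such that $\Psi(0)=0$ and $\Psi(cM)$ is a scalar multiple of $\Psi(M)$ for all $c\in\R$. It is \emph{equivariant} if $\Psi(MQ)=\Psi(M)Q$ for every orthogonal $Q$. The maps $\Phi_p$, rowwise Euclidean normalization and normalized Newton--Schulz iterations are equivariant rules. The entrywise sign is a rule that is not equivariant.

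For a \emph{dictionary} $\cR=(\Psi_1,\dots,\Psi_N)$, let $E(M):=\spn\{\Psi_i(M):i\in[N]\}$ and
\begin{equation}\label{eq:slope}
\slope_p(M):=\max_{Z\in E(M),\ \|Z\|_{S_p}\le1}\langle M,Z\rangle,\qquad
D_p(\cR):=\sup_{M\ne0}\frac{\|M\|_{S_q}}{\slope_p(M)}\in[1,\infty].
\end{equation}
For a finite nonempty set $P\subset[2,\infty]$, we put $\cR_P:=(\Phi_r)_{r\in P}$.

\section{Distortion of finite dictionaries}\label{sec:dist}

\subsection{Arbitrary rules}

Our main theorem determines the optimal distortion for every dictionary size. It is proved in Section~\ref{pf:width}.

\begin{theorem}\label{thm:width}
Let $N\ge1$.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] Every dictionary $\cR$ of $N$ rules has $D_p(\cR)\ge\frac18m^{1/(4N^2)}$ for some $p\in[2,\infty]$.
\item[(b)] There is a dictionary $\cR_N^\star$ of $N$ equivariant rules with $D_p(\cR_N^\star)\le2m^{1/(4N^2)}$ for all $p\in[2,\infty]$.
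\end{enumerate}
Hence $\lceil\frac12\sqrt{\log_2m}\,\rceil$ rules give distortion at most $4$ for all $p$, while distortion at most $D$ for all $p$ requires $N\ge\frac12\sqrt{\log m/\log(8D)}$.
\end{theorem}

\begin{remark}
Each rule of $\cR_N^\star$ is a Schatten oracle damped on one side of the spectrum, with exponent and cutoff computed from the singular values of $M$. One SVD serves all $N$ rules. The bound in (b) is achieved by selecting one of the $N$ directions, whereas (a) allows all their linear combinations.
\end{remark}

\subsection{Rules taken from the Schatten family}

For $p\notin P$, define
\[
d_-:=\min_{r\in P,\ r<p}\Big(\frac1r-\frac1p\Big),\qquad
d_+:=\min_{r\in P,\ r>p}\Big(\frac1p-\frac1r\Big),\qquad
\gamma_P(p):=\Big(\frac1{d_-}+\frac1{d_+}\Big)^{-1},
\]
where an empty minimum is $\infty$. For $p\in P$, set $\gamma_P(p):=0$. The next two theorems treat a fixed $P$ and a $P$ that grows with $m$. Both are proved in Section~\ref{pf:fixed}.

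\begin{theorem}\label{thm:fixed}
For every $P$ there is $c_P>0$ such that, for all $m\le n$ and $p\in[2,\infty]$,
\[
c_P\,m^{\gamma_P(p)}\le D_p(\cR_P)\le m^{\gamma_P(p)}.
\]
Among sets of size $N$, the least value of $\max_p\gamma_P(p)$ is $1/(8N-4)$. It is attained at $P=\{(8N-4)/(4i-3):i\in[N]\}$.
\end{theorem}

\begin{theorem}\label{thm:many}
If $|P|=N$ and $D_p(\cR_P)\le D$ for all $p\in[2,\infty]$, then
\[
m\le10\,(25ND^2)^{20N\log(4N)}.
\]
Thus bounded distortion requires $\Omega(\log m/(\log\log m)^2)$ Schatten oracles. By Theorem~\ref{thm:fixed}, $O(\log m)$ suffice.
\end{theorem}

\begin{remark}
(i) The worst distortion over $p$ has order $m^{1/2}$ for SGD alone and for Muon alone. It has order $m^{1/4}$ for $\Phi_4$, which is optimal among all single rules by Theorem~\ref{thm:width}(a). With two rules, it has order $m^{1/8}$ for SGD and Muon, $m^{1/12}$ for the best pair $P=\{12/5,12\}$, and $m^{1/16}$ for $\cR_2^\star$.

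(ii) These powers are small at practical widths. For $m\le4096$, the pair $\{12/5,12\}$ is within a factor $2$ of every member of the family.
\end{remark}

\section{Dictionary methods for single-block problems}\label{sec:single}

We use the problem class of \cite{MZH}, with the starting point at the origin.

\begin{assumption}\label{asp}
The constants $L,\Delta>0$, $\sigma\ge0$ and $p\in[2,\infty]$ satisfy the following.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $f(0)-\inf f\le\Delta$.
\item[(b)] $\|\nabla f(X)-\nabla f(Y)\|_{S_q}\le L\|X-Y\|_{S_p}$ for all $X,Y$.
\item[(c)] There is $V\in\R^{m\times m}$ with $\|V\|_{S_q}\le\sigma$ such that, at every $X$, the error $\Xi=G(X;\xi)-\nabla f(X)$ of the stochastic gradient has $\E\,\Xi=0$ and $\E[\Xi\Xi^T]\preceq VV^T$.
\end{enumerate}
\end{assumption}

An \emph{$\cR$-method} starts at $X_0=0$, receives $G_k=G(X_k;\xi_k)$ with a fresh sample $\xi_k$, and satisfies
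\begin{equation}\label{eq:span}
X_k\in\spn\big\{\Psi_i(M):\ i\in[N],\ M\in\spn\{G_0,\dots,G_{k-1}\}\big\}.
\end{equation}
This allows any step sizes, any number of momentum buffers, decoupled weight decay, blending and switching. A mini-batch is a repeated query.

\subsection{An upper bound}

Algorithm~\ref{alg} restricts the ball oracle of \cite{MZH} to $E(M_k)$. Its analysis, in Section~\ref{pf:upper}, is that of \cite[Theorem 1]{MZH} with an inexact oracle.

\begin{algorithm}[ht]
\caption{An $\cR$-method with restricted ball oracle}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} dictionary $\cR$, exponent $p$, $\theta\in(0,1]$, $\eta>0$, $X_0=0$.
\For{$k=0,1,\dots,K-1$}
\State Draw $G_k$. Set $M_k=(1-\theta)M_{k-1}+\theta G_k$ if $k\ge1$, and $M_0=G_0$.
\State Choose, measurably, a maximizer $Z_k$ in \eqref{eq:slope} for $M=M_k$.
\State Set $X_{k+1}=X_k-\eta Z_k$.
\EndFor
\end{algorithmic}
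\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp}, run Algorithm~\ref{alg} with $\theta=\min\{1,\sigma^{-1}\sqrt{L\Delta/K}\}$ (so $\theta=1$ if $\sigma=0$) and $\eta=\sqrt{\Delta\theta/(LK)}$. Then
\begin{equation}\label{eq:upper}
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}\le D_p(\cR)\bigg[6\sqrt\sigma\Big(\frac{L\Delta}K\Big)^{1/4}+8\sqrt{\frac{L\Delta}K}+\frac{2\sigma^2}{\sqrt{L\Delta K}}\bigg].
\end{equation}
\end{theorem}

The bracket is Schattor's bound. When $\epsilon^2\le L\Delta$ and $\sigma\epsilon\le L\Delta$, it falls below $\epsilon$ after $O(K_\epsilon)$ samples, where
\[
K_\epsilon:=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).
\]

\subsection{Lower bounds}

Distortion is a one-step quantity, and a method might hope to recover the loss over many steps. We give two results that limit this. Call a method \emph{deterministic gradient-only} if $X_k$ is a function of $G_0,\dots,G_{k-1}$ and the problem constants. For such methods, the factor $D_p$ in \eqref{eq:upper} is optimal when $\sigma=0$.

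\begin{theorem}\label{thm:det}
Let $D\in[1,D_p(\cR)]$ be finite, $\epsilon^2\le L\Delta/32$, and $K\le D^2L\Delta/(64\epsilon^2)$. For every deterministic gradient-only $\cR$-method, there is an $f$ satisfying Assumption~\ref{asp} with $\sigma=0$ such that $\|\nabla f(X_k)\|_{S_q}=2\epsilon$ for all $k<K$.
\end{theorem}

The second result uses one instance for all methods. It needs only \eqref{eq:span}, so the method may be randomized and may know $f$.

\begin{theorem}\label{thm:all}
There are absolute constants $c,C>0$ with the following property. Let $\cR$ consist of equivariant rules, let $D\in[1,D_p(\cR)]$ be finite, and let $\sigma\ge0$. Suppose that $L\Delta\ge CD\epsilon^2$ and $n\ge mDL\Delta/\epsilon^2$. Then there is an instance satisfying Assumption~\ref{asp} on which every $\cR$-method has
\[
\E\min_{k<K}\|\nabla f(X_k)\|_{S_q}>\epsilon\qquad\text{whenever }K\le cDK_\epsilon .
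\]
\end{theorem}

Section~\ref{pf:lower} proves both theorems. Substituting the distortions from Section~\ref{sec:dist} answers our question.

\begin{corollary}
Let $\epsilon$ be sufficiently small. In the statements about arbitrary methods, let $n$ be sufficiently large.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] Let $2<p<\infty$ and let $\cR=\cR_{\{2,\infty\}}$ consist of SGD and Muon. Without noise, the optimal complexity of deterministic gradient-only $\cR$-methods is $\Theta(m^{2(p-2)/p^2}K_\epsilon)$. At any noise level, arbitrary $\cR$-methods need $\Omega(m^{(p-2)/p^2}K_\epsilon)$ samples. At $p=4$ these factors are $m^{1/4}$ and $m^{1/8}$.
\item[(b)] For the best dictionary of $N$ rules and its worst $p$, the optimal noise-free complexity of deterministic gradient-only methods is $\Theta(m^{1/(2N^2)}K_\epsilon)$.
\item[(c)] At any noise level, $\Theta(\sqrt{\log m})$ equivariant rules are necessary and sufficient for arbitrary dictionary methods to reach $O(K_\epsilon)$ samples for every $p$.
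\end{enumerate}
\end{corollary}

\begin{remark}
For arbitrary $\cR$-methods we do not determine the exact power of $D_p$ in the complexity. In the setting of Theorem~\ref{thm:all}, it lies in $[1,2]$ without noise and in $[1,4]$ with noise. Part (c) does not depend on this power. The lower bounds do not cover error feedback, in which a rule is applied outside the span of the gradients. A map with a continuously tunable threshold counts as infinitely many rules.
\end{remark}

\section{Multi-block problems}\label{sec:multi}

Let $\mathbf X=([X]_1,\dots,[X]_J)$ with $[X]_j\in\R^{m_j\times n_j}$. Following \cite{MZH}, take exponents $\alpha,p_j\in[2,\infty]$, the conjugate $\beta$ of $\alpha$, weights $L_j>0$, and the dual norms
\[
\|\mathbf X\|_{\rm mix}:=\big\|(L_j^{1/2}\|[X]_j\|_{S_{p_j}})_j\big\|_\alpha,\qquad
\|\mathbf G\|_{\rm mix*}:=\big\|(L_j^{-1/2}\|[G]_j\|_{S_{q_j}})_j\big\|_\beta .
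\]
Give block $j$ a dictionary $\cR_j$, and let $E(\mathbf M)$ be the product of the block spans. Define slope and distortion by \eqref{eq:slope} with these norms. The losses of the blocks do not accumulate; see Section~\ref{pf:upper} for the proof.

\begin{theorem}\label{thm:multi}
The mixed-norm distortion equals $D:=\max_jD_{p_j}(\cR_j)$. Suppose that Assumption~\ref{asp}(a) holds, that $\nabla f$ is $1$-Lipschitz for this pair of norms, and that block $j$ of the gradient error satisfies the moment conditions of Assumption~\ref{asp}(c) with a matrix $V_j$. Then Theorem~\ref{thm:upper} holds in the mixed norms with factor $D$, $L=1$ and $\sigma=\|(L_j^{-1/2}\|V_j\|_{S_{q_j}})_j\|_\beta$.
\end{theorem}

In particular, $\lceil\frac12\sqrt{\log_2m_j}\,\rceil$ rules in block $j$ recover the bound of \cite[Theorem 3]{MZH} within a factor $4$, for all choices of $J$, $\alpha$, $(p_j)$ and $(L_j)$.

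\section{Proof of the main results}\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:width}}\label{pf:width}

\begin{proof}[\textbf{Proof of part (a)}]
We build one matrix for which $N+1$ exponents require linearly independent directions. Let $b:=\lfloor(m/2)^{1/N}\rfloor$. If $b<2$, then $m<2^{N+1}$ and $m^{1/(4N^2)}<\sqrt2$, so $D_p\ge1$ suffices.

Suppose $b\ge2$, so that $\sum_{j=0}^Nb^j\le2b^N\le m$. Let $M=\sum_{j=0}^NM^{(j)}$, where the summands are diagonal with disjoint supports, and $M^{(j)}$ has $b^j$ nonzero entries, all equal to $b^{-j/2-j^2/(4N)}$. For $0\le i\le N$, put $1/q_i:=\frac12+\frac i{2N}$. With $\lambda:=b^{-1/(4N)}$ and $a_i:=\|M^{(i)}\|_{S_{q_i}}$, we have
\[
\|M^{(j)}\|_{S_{q_i}}=b^{(2ij-j^2)/(4N)}=\lambda^{(i-j)^2}a_i,\qquad
\sum_{j\ne i}\|M^{(j)}\|_{S_{q_i}}\le\rho a_i,\quad\text{where }\rho:=\frac{2\lambda}{1-\lambda}.
\]
Assume that $\slope_{p_i}(M)>2\rho a_i$ for every $i$, and let $Z_i\in E(M)$ attain this slope. By H\"older's inequality,
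\[
\sum_{j\ne i}|\langle M^{(j)},Z_i\rangle|\le\rho a_i<\langle M,Z_i\rangle-\rho a_i\le\langle M^{(i)},Z_i\rangle .
\]
The matrix $(\langle M^{(j)},Z_i\rangle)_{i,j=0}^N$ is therefore strictly diagonally dominant, and hence invertible. So $Z_0,\dots,Z_N$ are linearly independent, which contradicts $\dim E(M)\le N$.

Thus some $i$ has $\slope_{p_i}(M)\le2\rho a_i\le2\rho\|M\|_{S_{q_i}}$. This gives $D_{p_i}\ge(\lambda^{-1}-1)/4$, and so $5D_{p_i}\ge\lambda^{-1}$. Finally, $b\ge\frac12(m/2)^{1/N}$ implies $\lambda^{-1}\ge m^{1/(4N^2)}/\sqrt2$, and $5\sqrt2<8$.
\end{proof}

\begin{proof}[\textbf{Proof of part (b)}]
Fix $M=U\diag(s)W^T\ne0$ in compact SVD form, and let $\varphi$ be as in \eqref{eq:phi}. We parametrize the target exponent by $t=1/q$, so that $1/p=1-t$.

\emph{Step 1: damped oracles.} For $c\in[\frac12,1]$, let $\pi_i:=s_i^{1/c}/\sum_js_j^{1/c}$. Let $\tau=\tau(c)>0$ solve
\[
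\sum_i\frac{\pi_i\tau}{\pi_i+\tau}=\frac12 .
\]
The left side is continuous in $(c,\tau)$ and increases strictly from $0$ to $1$ in $\tau$. So $\tau(c)$ is unique and continuous in $c$. The left side is at least $\tau/(1+\tau)$, and by concavity in $\pi_i$ it is at most $\tau/(\tau+1/m)$. Hence $x(c):=\log(1/\tau(c))\in[0,\log m]$. Define $Z_c^\pm:=U\diag(z^\pm)W^T$ by
\[
z_i^+:=\pi_i^{1-c}\frac{\tau}{\pi_i+\tau},\qquad z_i^-:=\pi_i^{1-c}\frac{\pi_i}{\pi_i+\tau}.
\]
Since $s_i=e^{\varphi(c)}\pi_i^c$, both matrices satisfy $\langle M,Z_c^\pm\rangle=e^{\varphi(c)}/2$.

Use the sign $+$ when $t\ge c$ and the sign $-$ when $t\le c$. The inequality $\min\{1,v\}\le v^{|t-c|}$ for $v>0$ shows that the damping factor is at most $(\tau/\pi_i)^{t-c}$ in both cases. Therefore $z_i^\pm\le\pi_i^{1-t}\tau^{t-c}$, and $\|Z_c^\pm\|_{S_p}\le\tau^{t-c}$. It follows that
\begin{equation}\label{eq:damped}
\frac{\langle M,Z_c^\pm\rangle}{\|Z_c^\pm\|_{S_p}}\ge\frac12e^{-\mathcal E_c(t)}\|M\|_{S_q},\qquad
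\mathcal E_c(t):=\varphi(t)-\varphi(c)-(t-c)x(c).
\end{equation}

\emph{Step 2: a partition.} The function $\kappa(c):=2c+x(c)/\log m$ is continuous, and $\kappa(1)-\kappa(\frac12)\le2$. Put $t_0=\frac12$ and $t_N=1$. For $0<j<N$, let $t_j$ be the first point of $[t_{j-1},1]$ at which $\kappa$ equals $\kappa(t_{j-1})+2/N$, or $1$ if there is none. On each interval $[a,b]=[t_{j-1},t_j]$,
\[
2(b-a)+\frac{x(b)-x(a)}{\log m}\le\frac2N .
\]
The product of the two summands is at most $1/N^2$. This is trivial if the second is negative, and follows from the arithmetic--geometric mean inequality otherwise. Hence
\[
\mathcal E_a(b)+\mathcal E_b(a)=(b-a)\big(x(b)-x(a)\big)\le\frac{\log m}{2N^2}.
\]

\emph{Step 3: the rules.} Set $\Psi_j(M):=Z_a^+$ if $\mathcal E_a(b)\le\mathcal E_b(a)$, and $\Psi_j(M):=Z_b^-$ otherwise. The corresponding function $\mathcal E_a$ or $\mathcal E_b$ is convex. It vanishes at one end of $[a,b]$ and is at most $\log m/(4N^2)$ at the other, so it obeys this bound on all of $[a,b]$. The intervals cover $[\frac12,1]$, and \eqref{eq:damped} gives $D_p\le2m^{1/(4N^2)}$.

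All choices depend only on the normalized singular values of $M$, and equal singular values receive equal weights. So each $\Psi_j$ is a well-defined equivariant rule.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and \ref{thm:many}}\label{pf:fixed}

Write $P=\{p_1,\dots,p_N\}$. If $M$ is diagonal and nonnegative, then every $Z=\sum_ic_i\Phi_{p_i}(M)\in E(M)$ is diagonal, and a positive entry $s$ of $M$ corresponds to the entry $\sum_ic_is^{q_i-1}$ of $Z$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
If $p\in P$, then $D_p=1$. Let $p\notin P$, $t=1/q$ and $\gamma=\gamma_P(p)$.

\emph{Upper bound.} The matrix $\Phi_r(M)$ attains equality in H\"older's inequality for $S_r$. Also, $\|Z\|_{S_p}\le\|Z\|_{S_r}$ for $r<p$, and $\|Z\|_{S_p}\le m^{1/p-1/r}\|Z\|_{S_r}$ for $r>p$. The neighbors of $p$ in $P$, when they exist, thus give
\[
\log\slope_p(M)\ge\varphi(t-d_-),\qquad\log\slope_p(M)\ge\varphi(t+d_+)-d_+\log m .
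\]
If both exist, average with weights proportional to $d_+$ and $d_-$. Convexity yields $\log\slope_p(M)\ge\varphi(t)-\gamma\log m$. If only one exists, the same bound holds because $\varphi$ is nondecreasing and $(\log m)$-Lipschitz.

\emph{Lower bound.} Since $D_p\ge1$, we may assume $m\ge2N+1$. Put
\[
\mu:=\Big\lfloor\frac m{2N+1}\Big\rfloor,\qquad\Gamma:=\mu^\gamma,\qquad k:=\Gamma^{1/d_-}\in[1,\mu],\qquad a:=\frac{k^{1/q}}\Gamma,\qquad b:=a\mu^{-1/q}.
\]
Note that $\mu/k=\Gamma^{1/d_+}$. Let $M$ be diagonal with $\lceil k\rceil$ entries equal to $1$ and, for each $j\in[N]$, one entry $ja$ and $\mu$ entries $jb$. This uses at most $m$ positions.

If $p_i<p$, then $k^{1/q-1/q_i}\ge k^{d_-}=\Gamma$, so $a^{q_i}\ge k$. If $p_i>p$, then $(\mu/k)^{1/q_i-1/q}\ge\Gamma$, so $\mu b^{q_i}\ge k$. In either case,
\begin{equation}\label{eq:pair}
\langle M,\Phi_{p_i}(M)\rangle=\lceil k\rceil+(a^{q_i}+\mu b^{q_i})\sum_{j=1}^Nj^{q_i}\le(2+N^3)(a^{q_i}+\mu b^{q_i}).
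\end{equation}
Now let $Z=\sum_ic_i\Phi_{p_i}(M)$ have $\|Z\|_{S_p}\le1$. For each $j\in[N]$,
\[
\Big|\sum_ic_ia^{q_i-1}j^{q_i-1}\Big|\le1,\qquad\Big|\sum_ic_ib^{q_i-1}j^{q_i-1}\Big|\le\mu^{-1/p}.
\]
By Rolle's theorem, a nonzero combination of $N$ distinct powers has fewer than $N$ positive zeros. So the matrix $(j^{q_i-1})_{j,i}$ is invertible. For a constant $C_P$ depending only on $P$, we get $|c_i|a^{q_i}\le C_Pa$ and $|c_i|\mu b^{q_i}\le C_P\mu^{1/q}b=C_Pa$. By \eqref{eq:pair}, $\slope_p(M)\le2N(2+N^3)C_Pa$. On the other hand, $\|M\|_{S_q}\ge k^{1/q}=a\mu^\gamma$. This proves the lower bound.

\emph{The best set.} The points $1/p_i$ divide $[0,\frac12]$ into two outer gaps and $N-1$ inner gaps. The maximum of $\gamma_P$ on a gap of length $g$ is $g$ for an outer gap and $g/4$ for an inner one. Hence $\frac12\le(2+4(N-1))\max_p\gamma_P(p)$, with equality for the stated set.
\end{proof}

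\begin{proof}[\textbf{Proof of Theorem~\ref{thm:many}}]
The points $q\in[1,2]$ at distance at least $1/(4N)$ from every $q_i$ form a set of measure at least $\frac12$. The integral of $\Sigma:=\sum_i|q_i-q|^{-1}$ over this set is at most $2N\log(4N)$. So we can fix $q$ with $N\le\Sigma\le4N\log(4N)$. Put
\[
\rho:=\frac1{25ND^2},\qquad\Gamma:=\rho^{-\Sigma},\qquad x_i:=\frac{\log(1/\rho)}{q_i-q},\qquad x_I:=\sum_{i\in I}x_i .
\]
Below, $I$ ranges over the nonempty subsets of $[N]$. We have $e^{|x_I|}\le\Gamma$ and $\rho^{|I|}\ge1/\Gamma$. It suffices to rule out $m\ge10\Gamma^5$.

The operators $g\mapsto g-\rho\,g(\cdot+x_i)$ commute, and the $i$th annihilates $e^{(q_i-q)x}$. Applying all of them to $g(x)=\sum_ic_ie^{(q_i-q)x}$ and evaluating at $0$ gives
\begin{equation}\label{eq:annih}
|g(0)|\le\sum_I\rho^{|I|}|g(x_I)|.
\end{equation}
Let $k:=\lceil\Gamma^3\rceil$ and $n_I:=\lceil k\rho^{|I|}e^{-qx_I}\rceil$. The number inside the last ceiling is at least $1$. Therefore $w_I:=n_Ie^{qx_I}/k$ lies in $[\rho^{|I|},2\rho^{|I|}]$, and
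\[
\sum_Iw_I\le2\big((1+\rho)^N-1\big)\le4N\rho\le1.
\]
Let $M$ be diagonal with $k$ entries equal to $1$ and, for each $I$, $n_I$ entries equal to $e^{x_I}$. This uses at most $k+k\Gamma^2\le10\Gamma^5\le m$ positions. Let $M'$ be $M$ with the first $k$ entries set to zero. For $Z=\sum_ic_i\Phi_{p_i}(M)$, inequality \eqref{eq:annih} and H\"older's inequality give
\[
\langle M,Z\rangle=kg(0)+k\sum_Iw_Ig(x_I)\le2k\sum_Iw_I|g(x_I)|\le2\|M'\|_{S_q}\|Z\|_{S_p}.
\]
Since $\|M'\|_{S_q}^q\le4N\rho k\le4N\rho\|M\|_{S_q}^q$ and $q\le2$, we obtain $\slope_p(M)\le4\sqrt{N\rho}\,\|M\|_{S_q}<\|M\|_{S_q}/D$. This contradicts $D_p\le D$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and \ref{thm:multi}}\label{pf:upper}

We use the martingale bound of \cite[Lemma 4]{MZH}, with the choice of $\Lambda$ made in the proof of their Lemma 7. If $(\Xi_j)$ is a martingale difference sequence with $\E[\Xi_j\Xi_j^T]\preceq VV^T$, then for real numbers $a_j$ and $q\in[1,2]$,
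\begin{equation}\label{eq:mart}
\E\Big\|\sum_ja_j\Xi_j\Big\|_{S_q}^2\le\|V\|_{S_q}^2\sum_ja_j^2 .
\end{equation}
By \cite[Lemma 11]{MZH}, the same holds for $\|\cdot\|_{\rm mix*}$, with $\|V\|_{S_q}$ replaced by the $\sigma$ of Theorem~\ref{thm:multi}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Assume $D:=D_p(\cR)<\infty$. Let $\Xi_k:=G_k-\nabla f(X_k)$ and $H_k:=M_k-\nabla f(X_k)$. Then
\[
H_k=(1-\theta)^k\Xi_0+\theta\sum_{j=1}^k(1-\theta)^{k-j}\Xi_j+\sum_{j=1}^k(1-\theta)^{k-j+1}\big(\nabla f(X_{j-1})-\nabla f(X_j)\big).
\]
Steps have $S_p$-length at most $\eta$, so \eqref{eq:mart} gives $\E\|H_k\|_{S_q}\le(1-\theta)^k\sigma+\sqrt\theta\sigma+L\eta/\theta$. Smoothness and $\langle M_k,Z_k\rangle\ge\|M_k\|_{S_q}/D$ give
\[
f(X_{k+1})\le f(X_k)-\frac\eta D\|\nabla f(X_k)\|_{S_q}+2\eta\|H_k\|_{S_q}+\frac{L\eta^2}2 .
\]
Summing and substituting $\eta$, we find
\[
\frac1{DK}\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}\le4\sqrt{\frac{L\Delta}{\theta K}}+2\sqrt\theta\sigma+\frac{2\sigma}{\theta K}.
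\]
If $\theta=1$, then $\sigma\le\sqrt{L\Delta/K}$, and the right side is at most the middle term of the bracket in \eqref{eq:upper}. Otherwise it equals the sum of the other two terms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:multi}}]
Optimize first within each block and then over the block lengths. This shows that the slope equals $\|(L_j^{-1/2}\slope_{p_j}([M]_j))_j\|_\beta$, which is at least $\|\mathbf M\|_{\rm mix*}/D$. Matrices supported on one block show that $D$ cannot be lowered. The preceding proof uses only duality, smoothness and \eqref{eq:mart}, so it applies to the mixed norms.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:det} and \ref{thm:all}}\label{pf:lower}

Throughout, $\delta:=\min\{1,2/D\}\in[1/D,1]$. We first isolate a part of the gradient that is orthogonal to every available direction.

\begin{lemma}\label{lem:split}
There are $M,A,B$ with $\|M\|_{S_q}=1$ and $\|A\|_{S_q},\|B\|_{S_q}\le1$, such that $M=\delta A+2B$ and $B\perp E(M)$.
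\end{lemma}

\begin{proof}
Since $D\le D_p(\cR)$, some $M$ with $\|M\|_{S_q}=1$ has $\slope_p(M)\le\delta$. By the Hahn--Banach theorem, the restriction of $\langle M,\cdot\rangle$ to $E(M)$ extends to a functional $\langle\delta A,\cdot\rangle$ with $\|A\|_{S_q}\le1$. Set $B:=(M-\delta A)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:det}}]
We use a resisting oracle with constant answers, as in \cite{CBS}. Answer every query by $2\epsilon M$, and let $X_0,\dots,X_{K-1}$ be the resulting points. By \eqref{eq:span} they lie in $E(M)$, so $\langle B,X_k\rangle=0$. Define
\[
f(X):=h(\langle A,X\rangle)+4\epsilon\langle B,X\rangle+\frac L4\langle B,X\rangle^2,\qquad
h'(y):=\Big(2\epsilon\delta-\frac L2\min_{k<K}|y-\langle A,X_k\rangle|\Big)_+ .
\]
Since $h'$ is $(L/2)$-Lipschitz, Assumption~\ref{asp}(b) holds. The graph of $h'\ge0$ lies under $K$ triangles, each of area $8\epsilon^2\delta^2/L$. Hence
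\[
f(0)-\inf f\le\frac{32K\epsilon^2}{D^2L}+\frac{16\epsilon^2}L\le\Delta .
\]
Finally, $\nabla f(X_k)=2\epsilon\delta A+4\epsilon B=2\epsilon M$. So the method visits these same points when run on $f$.
\end{proof}

For Theorem~\ref{thm:all}, we make the gradient a scaled rotation of $M$ at \emph{every} reachable point. This calls for a zero-chain of length $d$ whose gradient norm is much smaller than the usual $\sqrt d$. For $y\in\R^d$, let $\nu(y):=1+\max\{i:y_i\ne0\}$, with $\nu(0):=1$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge1$ such that, for every integer $T\ge1$ and $d=T^2$, some smooth $h:\R^d\to\R$ has the following properties.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $|h|\le C_1T^2$, $\|\nabla h\|\le C_1\sqrt T$, $|\partial_ih|\le C_1$ for all $i$, and $\nabla h$ is $C_1$-Lipschitz.
\item[(b)] $\partial_ih(y)=0$ for $i>\nu(y)$.
\item[(c)] $\|\nabla h(y)\|\ge1$ whenever $y_d=0$.
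\end{enumerate}
\end{lemma}

\begin{proof}
We start from the function of Carmon, Duchi, Hinder and Sidford \cite{CDHS} on $\R^T$,
\[
F(x):=\sum_{i=1}^T\big[\psi(-x_{i-1})\phi(-x_i)-\psi(x_{i-1})\phi(x_i)\big],\qquad x_0:=1.
\]
Here $\psi(s)=\exp(1-(2s-1)^{-2})$ for $s>\frac12$, $\psi(s)=0$ otherwise, and $\phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$. By \cite[Lemma 2]{Arj}, $\nabla F$ is $152$-Lipschitz, $|\partial_iF|\le23$, $\partial_iF(x)=0$ for $i>\nu(x)$, and $\max_i|\partial_iF(x)|>1$ whenever $|x_T|\le1$. The functions $\psi$ and $\phi$ are nonnegative and nondecreasing, with $\psi\le e$ and $\phi\le\sqrt{2\pi e}$. So also $\partial_iF\le0$ and $|F|\le12T$.

We concatenate $T$ copies of $F$, with weights of total mass at most one. Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $0\le\zeta'\le2$. Let
\[
\chi(s):=\zeta\Big(\frac{|s|-1}T\Big),\qquad\Upsilon(s):=-49\int_0^s\zeta(|r|)\,\zeta(T+2-|r|)\,dr .
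\]
Split $y$ into blocks $y^1,\dots,y^T\in\R^T$, and let $v_j$ be the last coordinate of $y^j$. For $c\in[0,1]^T$, put $\omega_j(c):=c_1\cdots c_{j-1}(1-c_j)$. Define
\[
H(c,y):=\sum_{j=1}^T\omega_j(c)F(y^j),\qquad h(y):=H\big((\chi(v_j))_j,\,y\big)+\sum_{j=1}^T\Upsilon(v_j).
\]

(a) Since $\omega_j\ge0$ and $\sum_j\omega_j\le1$, we have $|H|\le12T$, $\|\nabla_yH\|\le23\sqrt T$ and $\|\nabla_y^2H\|_{S_\infty}\le152$. As $H$ is affine in each $c_i\in[0,1]$, it follows that
\[
|\partial_{c_i}H|\le24T,\qquad|\partial_{c_i}\partial_{c_j}H|\le48T,\qquad\|\partial_{c_i}\nabla_yH\|\le46\sqrt T.
\]
Now $|\chi'|\le2/T$ and $|\chi''|=O(T^{-2})$. The dependence on $c$ therefore contributes at most $48$ in absolute value to each $\partial h/\partial v_j$, and $\Upsilon$ contributes at most $49$. Thus $|\partial_ih|\le120$ and $\|\nabla h\|\le120\sqrt T$. In $\nabla^2h$, the $cc$ term has operator norm at most $T\cdot48T\cdot(2/T)^2=192$. Each of the two mixed terms has norm at most $\sqrt T\cdot46\sqrt T\cdot2/T=92$. The terms containing $\chi''$ and $\Upsilon''$ are diagonal and $O(1)$. Lastly, $|h|\le12T+49T(T+2)$.

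(b) Let the index $\nu(y)\le d$ lie in block $j$. Then $v_i=0$ for $i\ge j$, and $\chi$, $\chi'$, $\Upsilon'$ vanish at $0$. In particular, $\omega_i=0$ for $i>j$. So $\nabla h$ equals $\omega_j\nabla F(y^j)$ on block $j$ and vanishes on later blocks. The claim follows from the same property of $F$.

(c) Since $v_T=0$, there is a first $j$ with $|v_j|<T+1$. If $|v_j|\ge1$, then $\Upsilon'(v_j)=-49$, and $\partial_TF\le0$ gives $\partial h/\partial v_j\le48-49=-1$. If $|v_j|<1$, then $\omega_j=1$ and $\chi'(v_j)=0$. Block $j$ of $\nabla h$ is then $\nabla F(y^j)+\Upsilon'(v_j)e_T$, which has an entry below $-1$ because $\Upsilon'\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
\emph{Step 1: rotated copies of $M$.} Take $M,A,B$ from Lemma~\ref{lem:split}. By equivariance, we may rotate them so that $M=[M_\circ,0]$ with $M_\circ\in\R^{m\times m}$. Equivariance under $\diag(I_m,-I)$ then gives $\Psi_i(M)=[Z_i,0]$ with $Z_i\in\R^{m\times m}$. Let $A_\circ,B_\circ$ be the first $m$ columns of $A,B$. Their $S_q$-norms are at most $1$, $M_\circ=\delta A_\circ+2B_\circ$, and $\langle B_\circ,Z_i\rangle=0$.

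Let $T\ge1/\delta$ be an integer with $d=T^2\le n/m$, to be chosen below. For $w\in\R^d$ and $Y\in\R^{m\times m}$, write $w\otimes Y:=[w_1Y,\dots,w_dY,0]\in\R^{m\times n}$. There is an orthogonal $Q_w$ such that $w\otimes Y=\|w\|\,[Y,0]\,Q_w$ for all $Y$. Hence
\begin{equation}\label{eq:tensor}
\|w\otimes Y\|_{S_q}=\|w\|\,\|Y\|_{S_q},\qquad\Psi_i(w\otimes M_\circ)\in\spn\{w\otimes Z_i\}.
\end{equation}
Define linear maps $y,u:\R^{m\times n}\to\R^d$ by $w^Ty(X)=\langle X,w\otimes A_\circ\rangle$ and $w^Tu(X)=\langle X,w\otimes B_\circ\rangle$. By \eqref{eq:tensor}, $\|y(X)\|$ and $\|u(X)\|$ are at most $\|X\|_{S_p}$.

\emph{Step 2: the objective.} With $h$ from Lemma~\ref{lem:chain}, $y=y(X)$ and $u=u(X)$, put
\[
f_0(X):=h(y+2u)-(1-\delta)h(y)+\|u\|^2 .
\]
Then $\nabla f_0$ is $L_0$-Lipschitz from $S_p$ to $S_q$, where $L_0:=10C_1+2$. Moreover,
\begin{equation}\label{eq:grad}
\nabla f_0(X)=\nabla h(y)\otimes(\delta A_\circ+2B_\circ)=\nabla h(y)\otimes M_\circ\qquad\text{whenever }u(X)=0 .
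\end{equation}
The bound on $\|\nabla h\|$ gives $f_0\ge\delta h(y)-2C_1\sqrt T\|u\|+\|u\|^2\ge\delta h(y)-C_1^2T$. Since $\delta T\ge1$, we get $f_0(0)-\inf f_0\le3C_1^2\delta T^2$.

Set $\lambda:=3\epsilon L_0/L$ and $f(X):=3\epsilon\lambda f_0(X/\lambda)$. Assumption~\ref{asp}(b) holds, and the initial gap is at most $C_2\delta T^2\epsilon^2/L$ with $C_2:=27L_0C_1^2$. Choose
\[
T:=\Big\lfloor\sqrt{L\Delta/(C_2\delta\epsilon^2)}\Big\rfloor,\qquad C:=4C_2 .
\]
Then Assumption~\ref{asp}(a) holds. The square root is at least $2/\delta$, so $T\ge1/\delta$ and
\[
\frac{DL\Delta}{8C_2\epsilon^2}\le d\le\frac{DL\Delta}{\epsilon^2}\le\frac nm .
\]

\emph{Step 3: the noise.} As in \cite{Arj}, we hide the next coordinate behind a coin. Let $\xi$ be Bernoulli with mean $\rho$, where $1/\rho:=1+\sigma^2/(9C_1^2\epsilon^2)$. With $y=y(X/\lambda)$ and $\nu=\nu(y)$, define
\[
G(X;\xi):=\nabla f(X)+3\epsilon\Big(\frac\xi\rho-1\Big)\partial_\nu h(y)\;e_\nu\otimes M_\circ,
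\]
omitting the last term if $\nu=d+1$. The error has mean zero and covariance at most $\sigma^2M_\circ M_\circ^T$. So Assumption~\ref{asp}(c) holds with $V=\sigma M_\circ$.

\emph{Step 4: progress.} Let $r_k:=\xi_0+\dots+\xi_{k-1}$, and suppose $r_K<d$. We show by induction on $k\le K$ that each of $G_0,\dots,G_{k-1}$ has the form $w\otimes M_\circ$ with $w$ supported on $[r_k]$. This is vacuous for $k=0$.

Assume it for some $k<K$. By \eqref{eq:span} and \eqref{eq:tensor}, $X_k$ is a linear combination of the matrices $e_l\otimes Z_i$ with $l\le r_k$. So $u(X_k)=0$, and $y=y(X_k/\lambda)$ has $\nu\le r_k+1\le d$. By \eqref{eq:grad} and Lemma~\ref{lem:chain}(b), $G_k=w\otimes M_\circ$ with $w$ supported on $[\nu]$, and $w_\nu=0$ if $\xi_k=0$. This completes the induction.

On this event, $y_d=0$ at each of $X_0,\dots,X_{K-1}$. Lemma~\ref{lem:chain}(c) and \eqref{eq:grad} then give $\|\nabla f(X_k)\|_{S_q}\ge3\epsilon$ for all $k<K$. If $K\le d/(2\rho)$, the event has probability at least $\frac12$ by Markov's inequality. Finally, $d/(2\rho)\ge cDK_\epsilon$ for an absolute constant $c>0$.
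\end{proof}

\appendix
\section{Related works}\label{app}

Fractional powers of the singular values have been proposed as updates in \cite{Qi,DS}. The power is scheduled during training in \cite{Wu} and selected layer by layer in \cite{Mas}. Pethick \cite{Pet} compares upper bounds for different exponents on convex problems and finds that the preferable exponent depends on the dimension and the budget. Combinations of Muon with normalized SGD appear in \cite{Krav}, and a switch from Muon to gradient descent is studied in \cite{Shen}. These works select or analyze particular updates. Our question concerns how well any finite set of updates can replace the family.

Complexity separations between the endpoints are proved in \cite{TYZ} for signSGD and in \cite{TYZZ} for Muon. The latter gives the tight complexity $\Theta(mL\Delta\epsilon^{-2}+m^2\|V\|_{S_2}^2L\Delta\epsilon^{-4})$ of momentum SGD with constant hyperparameters when $p=\infty$. The case $P=\{2\}$, $p=\infty$ of Theorems~\ref{thm:fixed} and \ref{thm:det} recovers the first term for all deterministic gradient-only schedules. For that one algorithm, their stochastic term is stronger than Theorem~\ref{thm:all}.

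Several of our tools are known. Inexact ball oracles for Muon are analyzed in \cite{Shu}. The exponent $N^{-2}$ reflects the classical rate for piecewise linear approximation of convex functions \cite{Rote}, and Theorem~\ref{thm:width} is in the spirit of $n$-width theory \cite{Pin}. The resisting oracle, the basic zero-chain and its stochastic version are taken from \cite{CBS}, \cite{CDHS} and \cite{Arj}, respectively.

\end{document}
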